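# Spurious Columns and Their Effect on Recoverability in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies noise-free $l^1$-norm source recovery when the estimated mixing matrix consists of the $m$ true columns and $M$ spurious unit columns. The sources are independent, symmetric and bounded. The spurious columns may be chosen by an adversary who knows the mixing matrix but not the source vector.

First, we treat an arbitrary mixing matrix. If it permits recovery at some fixed source density, then at every lower density any $o(m)$ spurious columns cause a vanishing relative $l^1$ error. The order $o(m)$ is optimal.

Next, we treat a mixing matrix with independent uniform unit columns, $l=m^{\beta+o(1)}$ active sources $(0<\beta<1)$, and $n\sim2\gamma l\log(m/l)$ sensors $(\gamma>1)$. If inner products between spurious and true columns are at most $\mu$ in modulus, the largest tolerable number of spurious columns is $l(m/l)^{\kappa_*+o(1)}$, with an explicit exponent $\kappa_*(\gamma,\mu)$. Finally, we show that random spurious columns attain this worst-case exponent exactly when $\gamma\le(1+\mu)/(2\mu)$.

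## 1 Introduction

Sparse sources are often separated in two stages: clustering estimates the mixing matrix, and linear programming then estimates the sources [1][2]. Li, Cichocki, Amari, Shishkin, Cao and Gu [1] recommend using more clusters than there are sources. Their Theorem 4 asserts that a sufficiently sparse source vector is still approximately recovered, and it puts no condition on the extra columns. These columns are computed from mixtures of the true ones, so they cannot be treated as independent random vectors. Three questions follow: 1) how many arbitrary extra columns can be tolerated; 2) how much is gained if they stay away from the true columns; 3) when they are worse than random columns.

Existing recovery conditions do not settle these questions. For a matrix of coherence $\mu$, the bound in [3] allows $O(1/\mu)$ active sources. Results for random supports [4], including those for a concatenation of two dictionaries [5], need $\mu\to0$ to allow a growing number. Sharp thresholds are known when all columns are independent Gaussian vectors [6][7]. The semi-random model of [8] lets an adversary add rows, whereas ours adds columns.

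We consider the model $x=As$, where $A=[a_1,\dots,a_m]\in R^{n\times m}$. The estimated matrix is $[A,B]$, where $B\in R^{n\times M}$ holds the spurious columns. The two optimization problems are

$$(P_1)\quad\min\|\tilde s\|_1,\ \text{ subject to }A\tilde s=x,$$

$$(P_1')\quad\min\|\tilde s\|_1+\|z\|_1,\ \text{ subject to }A\tilde s+Bz=x.$$

Let $\mathrm{err}$ be the maximum of $\|\tilde s-s\|_1+\|z\|_1$ over all solutions of $(P_1')$.

**Assumption 1:** 1. The entries of $s$ are independent. Each is zero with probability $1-p$, and otherwise follows a fixed symmetric law $\nu$ on $[-1,1]\setminus\{0\}$. We call $p$ the density and put $l=pm$. 2. The columns of $A$ and $B$ are unit vectors. The matrix $B$ may depend in any way on $A$, $p$ and $\nu$, but not on $s$.

Since $\|s\|_1$ is of order $l$, an error $o(l)$ is a vanishing relative error. Throughout, $S$ is the support of $s$, $\|\cdot\|$ is the Euclidean or operator norm, and $m\to\infty$. "With high probability" means with probability tending to one, and $o_P$ denotes small order in probability. The positive constants $c,C$ may depend on the fixed parameters. The standard concentration and covering inequalities we use are in [9][10].

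Section 2 treats arbitrary mixing matrices at fixed density. Section 3 gives a method for correcting a random sign vector. Section 4 uses it to find the tolerable number of spurious columns for sparser sources. Section 5 compares worst-case and random columns, and Section 6 concludes.

## 2 Spurious columns added to an arbitrary mixing matrix

In this section $A$ runs through any deterministic sequence of matrices with the following property.

**Assumption 2:** The densities $0<p<p'\le1$ are fixed. With high probability, a source vector of density $p'$ is a solution of its own problem $(P_1)$.

By duality, $s$ solves $(P_1)$ exactly when it has a *certificate*, that is, a vector $y$ with $\|A^\top y\|_\infty\le1$ and $A_S^\top y=\mathrm{sign}(s_S)$.

**Lemma 1** *Let $\theta=(p'-p)/(2(1-p))$. With high probability, a source vector of density $p$ has a certificate $y$ such that*

$$\|g\|_1\ge y^\top Ag+\theta\|g_{S^c}\|_1\qquad\text{for all }g\in R^m.\tag{1}$$

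*Proof.* Activate each zero entry of $s$ independently with probability $2\theta$. This gives a source vector $s'$ of density $p'$. By Markov's inequality, with high probability over $s$, the conditional probability that $s'$ has no certificate is at most $\theta/2$.

Choose one certificate for each sign pattern that has one. Let $y$ be the mean of the certificate of $s'$, given $s$ and given that it exists. Then $y$ is a certificate of $s$. For $i\notin S$, the inner product of $a_i$ with the certificate of $s'$ takes each of the values $\pm1$ with conditional probability at least $\theta/2$. Hence $|a_i^\top y|\le1-\theta$, which gives (1). ∎

**Lemma 2** *Let $T$ contain each index independently with a fixed probability $p''<p'$. Let $h\in\ker A$ be a random vector, possibly dependent on $T$. If $\|h_{T^c}\|_1=o_P(m)$, then $\|h\|_1=o_P(m)$.*

*Proof.* Draw a set $T'$ of density $p'$. Put $T=\{i\in T':\delta_i=1\}$, where the $\delta_i$ are independent Bernoulli variables of mean $\pi=p''/p'$. For $0<\epsilon<1-\pi$, let

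$$H=\{v\in\ker A:\ \|v\|_1\le1,\ \|v_{T'^c}\|_1\le\epsilon\}.$$

Let $\sigma_i$ be independent uniform signs. If the pattern $(T',\sigma)$ has a certificate $y$, then $y^\top Av=0$ gives $\sum_{i\in T'}\sigma_iv_i\le\epsilon$ on $H$. Otherwise this sum is at most 1.

Conditionally on $T'$, apply symmetrization and then the contraction inequality for the 1-Lipschitz maps $t\mapsto\delta_i|t|$. By Assumption 2,

$$E\sup_{v\in H}\sum_{i\in T'}(\delta_i-\pi)|v_i|\le2E\sup_{v\in H}\sum_{i\in T'}\sigma_iv_i\le2\epsilon+o(1).$$

The supremum on the left is nonnegative. It is at least $1-\epsilon-\pi$ if some nonzero $v\in\ker A$ has $\|v_{T^c}\|_1\le\epsilon\|v\|_1$. Thus $\|h\|_1\le\|h_{T^c}\|_1/\epsilon$, except with probability at most $(2\epsilon+o(1))/(1-\epsilon-\pi)$. Since $\epsilon$ can be arbitrarily small, the lemma follows. ∎

For $f$ in the range of $A$, define

$$\|f\|_A=\min\{\|g\|_1:Ag=f\},\qquad\Phi(f)=E\|As+f\|_A-E\|s\|_1.$$

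**Lemma 3** *For every $\epsilon>0$ there is $\delta>0$ such that, for large $m$, the conditions $\|f\|_A\le2m$ and $\Phi(f)\le\delta m$ imply $\|f\|_A\le\epsilon m$.*

*Proof.* It suffices to take deterministic vectors $f$, along any subsequence, with $\|f\|_A\le2m$ and $\Phi(f)\le o(m)$, and to show that $\|f\|_A=o(m)$.

Let $g^\pm(s)$ be minimum $l^1$-norm representations of $As\pm f$. Their norms are at most $3m$. Adding (1) for $g^+$ and $g^-$ gives, with high probability,

$$\|g^+\|_1+\|g^-\|_1-2\|s\|_1\ge\theta\|g^+_{S^c}\|_1.$$

By the symmetry of $s$, the left side has mean $2\Phi(f)$. Therefore $d(s)=g^+(s)-s$ satisfies $Ad(s)=f$ and $E\|d(s)_{S^c}\|_1=o(m)$.

Resample each entry of $s$ independently with probability $\zeta$, obtaining $s'$ with support $S'$. Fix $\zeta>0$ so small that the density $p+\zeta p(1-p)$ of $S\cup S'$ is less than $p'$. Lemma 2 applies to $h=d(s)-d(s')$ and $T=S\cup S'$. Since $\|h\|_1=O(m)$, it gives $E\|h\|_1=o(m)$. Consequently,

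$$\zeta(1-p)E\|d(s)_S\|_1=E\|d(s)_{S\setminus S'}\|_1\le E\|h\|_1+E\|d(s')_{S'^c}\|_1=o(m).$$

Hence $\|f\|_A\le E\|d(s)\|_1=o(m)$. ∎

**Theorem 1** *Suppose that Assumptions 1 and 2 hold.*

*1. If $M=o(m)$, then $\sup_BP(\mathrm{err}>\epsilon m)\to0$ for every $\epsilon>0$.*

*2. If $M\to\infty$ and $M\le m/2$, there is a matrix $B$ for which, with high probability, every solution of $(P_1')$ has $\|\tilde s-s\|_1\ge cM$.*

*Proof.* 1. Take any sequence of matrices $B$. Let $F$ be the set of vectors $f$ that lie in the ranges of both $A$ and $B$ and satisfy $\|f\|_A\le2m$. For each fixed $\delta>0$, it has a $\delta m$-net in $\|\cdot\|_A$ of size at most $(1+4/\delta)^M=e^{o(m)}$.

Changing one entry of $s$ changes $\|As+f\|_A-\|s\|_1$ by at most 3. McDiarmid's inequality and a union bound over the net give

$$\sup_{f\in F}\big|\,\|As+f\|_A-\|s\|_1-\Phi(f)\big|=o_P(m).$$

Let $(\tilde s,z)$ be a solution of largest error, and put $f=A(\tilde s-s)=-Bz$. Then $f\in F$ and $\|As+f\|_A\le\|s\|_1$. Thus $\Phi(f)\le o_P(m)$, and Lemma 3 gives $f=Ag$ with $\|g\|_1=o_P(m)$. By optimality and (1),

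$$\|s\|_1\ge\|\tilde s\|_1+\|z\|_1\ge\|s\|_1-\|g\|_1+\theta\|\tilde s_{S^c}\|_1+\|z\|_1.$$

So $\|\tilde s_{S^c}\|_1$ and $\|z\|_1$ are $o_P(m)$. Lemma 2, with $h=\tilde s-s-g$ and $T=S$, completes this part.

2. Let the $t$-th spurious column be the normalization of $a_{2t-1}\pm a_{2t}$, with the sign chosen so that this vector has norm at most $\sqrt2$. If it is zero, take any unit vector. Fix $\omega>0$ with $\nu(\{|u|\ge\omega\})>0$.

With high probability, at least $cM$ pairs $(s_{2t-1},s_{2t})$ have both moduli at least $\omega$ and the matching relative sign. Each such pair lowers the optimal value by at least $(2-\sqrt2)\omega$. Hence $\|\tilde s\|_1\le\|s\|_1-cM$, after adjusting $c$. ∎

**Remarks 1:** 1. Theorem 1 applies to random matrices by conditioning. For vanishing relative error, $o(m)$ arbitrary columns cannot lower the density threshold of any matrix ensemble. 2. Exact recovery is more fragile: by part 2, it can be lost whenever $M\to\infty$.

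## 3 Correction of a random sign vector

For sparser sources, $M$ may be much larger than $n$, and the dimension argument above is not available. We will instead construct a dual vector for $(P_1')$.

The usual choice is $A_S(A_S^\top A_S)^{-1}\sigma$, where $\sigma=\mathrm{sign}(s_S)$ [11]. It may violate many constraints, and repairing these may violate others, since the spurious columns can be strongly correlated. We therefore enforce all constraints while $\sigma$ is being generated.

The procedure is a continuous-time form of the edge walk of Lovett and Meka [12]. We couple it to the unconstrained walk, so that its output stays near a uniform sign vector. For Gaussian vectors, related closeness estimates follow from Šidák's inequality and concentration, as in [13].

Let $w_1,\dots,w_K\in R^r$, let $t_1,\dots,t_K\ge0$, and let $\Theta>0$. Let $W$ be a standard Brownian motion in $R^r$, and let $\tau_i$ be the first time that $|W_i|=1$. Then $\sigma_i=W_i(\tau_i)$ are independent uniform signs.

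**Algorithm outline 1:**

*Step 1.* Start from $Y(0)=0$.

*Step 2.* Freeze coordinate $i$ once $|W_i|=1$ or $|Y_i|=1$. Freeze constraint $j$ once $|w_j^\top Y|=t_j$.

*Step 3.* Move according to $dY=\Pi\,dW$, where $\Pi$ projects onto the orthogonal complement of the frozen coordinate vectors and the frozen $w_j$.

*Step 4.* Output $Y=Y(\Theta)$. End

The projection changes at most $r+K$ times, so the process is well defined.

**Lemma 4** *The output satisfies $\|Y\|_\infty\le1$ and $|w_j^\top Y|\le t_j$ for every $j$. For any numbers $V_j>0$, put*

$$q_j=\min\Big\{1,\ 2e^{-t_j^2/(2V_j)}+P\Big(\sum_iw_{ji}^2\min(\tau_i,\Theta)>V_j\Big)\Big\}.$$

*Then*

$$E\|\sigma-Y\|_1\le\Big(r\Theta\sum_jq_j\Big)^{1/2}+4re^{-\Theta/2}.\tag{2}$$

*Proof.* The first statement holds because $Y$ is continuous and frozen quantities no longer change.

Let $D(t)$ be the projection onto the unfrozen coordinates. Its range contains that of $\Pi(t)$. Thus $D-\Pi$ is an orthogonal projection whose rank is at most the number of frozen constraints. The quadratic variation of $w_j^\top Y$ up to time $\Theta$ is

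$$\int_0^\Theta\|\Pi w_j\|^2dt\le\int_0^\Theta\|Dw_j\|^2dt\le\sum_iw_{ji}^2\min(\tau_i,\Theta).$$

The probability that a continuous martingale started at zero reaches $\pm t$ with quadratic variation at most $V$ is at most $2e^{-t^2/(2V)}$ [14]. So constraint $j$ freezes by time $\Theta$ with probability at most $q_j$. For $X=\int_0^\Theta D\,dW$, the Itô isometry now gives

$$E\|X-Y\|^2=E\int_0^\Theta\mathrm{tr}(D-\Pi)\,dt\le\Theta\sum_jq_j.$$

Let $\rho_i\le\tau_i$ be the freezing time of coordinate $i$. Then $X_i=W_i(\min(\rho_i,\Theta))$, and $Y_i$ is determined at that same time. By optional stopping,

$$E|\sigma_i-Y_i|=E(1-\sigma_iY_i)=E(1-X_iY_i).$$

If $\rho_i\le\Theta$, one of $X_i,Y_i$ is $\pm1$ and the other lies in $[-1,1]$, so $1-X_iY_i=|X_i-Y_i|$. Otherwise $\tau_i>\Theta$ and $1-X_iY_i\le2$. Since $Ee^{\tau_i/2}=1/\cos1<2$, the second case has probability at most $2e^{-\Theta/2}$. Summing over $i$ and using the Cauchy–Schwarz inequality gives (2). ∎

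## 4 Recoverability analysis for a random mixing matrix

**Assumption 3:** The columns of $A$ are independent and uniform on the unit sphere, and

$$\frac{\log l}{\log m}\to\beta\in(0,1),\qquad\frac{n}{2l\log(m/l)}\to\gamma\in(1,\infty).$$

The value $\gamma=1$ corresponds to the usual recovery threshold without spurious columns [6][7].

Fix $\mu\in(0,1]$. We call $B$ *$\mu$-separated* if $|a_i^\top b|\le\mu$ for every $i$ and every column $b$ of $B$. This does not restrict the inner products between spurious columns, and $\mu=1$ is no restriction at all.

Put $k=\lceil1/\mu\rceil$. For an integer $j\ge0$ and $0\le u\le1$, define

$$g_j(u)=\frac{(1-ju)^2}{1-ju^2}\ \text{ if }ju<1,\qquad g_j(u)=0\ \text{ otherwise}.$$

Differentiation shows that $g_j$ is nonincreasing in $u$. The critical exponent is

$$\kappa_*(\gamma,\mu)=\min_{0\le j\le k}\{\,j+\gamma g_j(\mu)\,\}.\tag{3}$$

Write $L=\log m$ and $\Theta=\sqrt L$, and note that $l/n$ is of order $1/L$. With high probability, $A$ has the following properties.

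- **(A1)** $|a_i^\top a_{i'}|\le n^{-1/3}$ for $i\ne i'$.
- **(A2)** $\|A\|^2\le(1+o(1))m/n$.
- **(A3)** With probability $1-o(1)$ over $s$, the support is *regular*, meaning that $|S|\le2l$ and $\|A_S^\top A_S-I\|\le CL^{-1/2}$.
- **(A4)** $\|Ah\|\ge c\|h\|$ for every $h$ with at most $4l$ nonzero entries.

To verify these, obtain $A$ by normalizing the columns of a matrix $G$ with independent $N(0,1/n)$ entries. With high probability, all column norms of $G$ are $1+O(n^{-1/3})$. Property (A1) is a union bound.

The singular values of any fixed $n\times r$ block of $G$ lie between $1-\sqrt{r/n}-t$ and $1+\sqrt{r/n}+t$, except with probability at most $2e^{-nt^2/2}$ [10]. This gives (A2) and, with Markov's inequality, (A3). It also bounds by a constant the norms of all $e^{O(n)}$ blocks with $\lfloor4l\rfloor$ columns.

Finally, $P(\|Gh\|\le\epsilon)\le(2\epsilon)^n$ for a fixed unit vector $h$. A union bound over these blocks, using a net of size $e^{O(l)}$ in each, gives (A4).

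From now on, fix $A$ with these properties. Generate the signs of $s$ as in Section 3, from a Brownian motion in $R^m$ that is independent of the support and the moduli.

For a unit vector $b$ and a regular support $S$, define

$$T=\{i:|a_i^\top b|>L^{-4}\},\qquad J=T\cap S,\qquad\alpha=A_J^\top b,$$

$$b'=b-A_J\alpha,\qquad w=(A_S^\top A_S)^{-1}A_S^\top b'.$$

**Lemma 5** *There is a sequence $\epsilon_m\to0$ such that, for large $m$ and every fixed unit vector $b$, we have $|T|\le2L^8$ and*

$$P\Big(S\text{ is regular and }\max\Big\{\|w\|^2,\sum_{i\in S}w_i^2\min(\tau_i,\Theta)\Big\}>V\Big)\le e^{-L^3},$$

*where $V=(l/n)(1-\|\alpha\|^2+\epsilon_m)$.*

*Proof.* By (A1), any block of at most $3L^8$ columns has Gram matrix $I+o(1)$ in operator norm. Applying this to subsets of $T$ gives $|T|\le2L^8$. It also gives $\|b'\|^2=1-\|\alpha\|^2+o(1)$.

Put $u_i=a_i^\top b'$. By (A1), $|u_i|\le2L^8n^{-1/3}$ for $i\in J$, and $|u_i|\le2L^{-4}$ for $i\notin T$.

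Condition on $J$, which fixes $b'$. The variables

$$1_{\{i\in S\}}\,u_i^2\min(\tau_i,\Theta),\qquad i\notin T,$$

are independent and lie in $[0,4L^{-7}]$. Since $E\tau_i=1$, their total mean is at most

$$p\|A\|^2\|b'\|^2\le(l/n)(1-\|\alpha\|^2+o(1))=O(1/L).$$

By Bernstein's inequality, their sum exceeds its mean by $L^{-2}$ with probability at most $e^{-cL^4}$. The same bound holds with $\min(\tau_i,\Theta)$ replaced by 1. The indices in $J$ contribute $o(L^{-2})$ to either sum.

Outside these two exceptional events, $\|u_S\|^2=O(1/L)$. Regularity then gives

$$\Theta\|w-u_S\|^2=O(L^{-3/2})=o(l/n).$$

The triangle inequality in each of the two weighted Euclidean norms completes the proof. ∎

**Theorem 2** *Suppose that Assumptions 1 and 3 hold, and fix $\mu\in(0,1]$ and $\kappa$. On a set of matrices $A$ of probability tending to one, the following statements hold.*

*1. If $\kappa<\kappa_*$ and $M\le l(m/l)^\kappa$, then for every $\epsilon>0$,*

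$$\sup_{B\ \mu\text{-separated}}P(\mathrm{err}>\epsilon l\mid A)\to0.$$

*2. If $\kappa>\kappa_*$ and $M=\lfloor l(m/l)^\kappa\rfloor$, there is a matrix $B$ for which, with high probability, every solution of $(P_1')$ has $\|\tilde s-s\|_1\ge cl$. It can be chosen so that all inner products between distinct columns of $[A,B]$ are at most $\mu$ in modulus.*

*Proof of part 1.* Choose $\eta\in(0,1)$ so small that $\gamma'=(1-\eta)^2\gamma$ satisfies

$$\gamma'>1,\qquad j+\gamma'g_j(\mu)>\kappa\quad(0\le j\le k).$$

*The dual vector.* Condition on a regular support $S$. Apply Algorithm 1 in $R^S$, with one constraint for each column $b$ of $[A_{S^c},B]$, chosen as follows.

- If $|J|<k$, use the vector $w$ of Lemma 5 and the threshold $t=(1-\eta)(1-\|\alpha\|_1)$.
- If $|J|\ge k$, use the vector $(A_S^\top A_S)^{-1}A_S^\top b$ and the threshold 0.

For an inactive true column, (A1) gives $J=\emptyset$. In the first case we therefore always have $\|\alpha\|_1\le(k-1)\mu<1$.

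Set $y=A_S(A_S^\top A_S)^{-1}Y$, so that $A_S^\top y=Y\in[-1,1]^S$. In the first case $b^\top y=\alpha^\top Y_J+w^\top Y$, and in the second $b^\top y=0$. Thus every column $b$ of $[A_{S^c},B]$ satisfies

$$|b^\top y|\le1-\eta',\qquad\eta'=\eta(1-(k-1)\mu)>0.\tag{4}$$

*The size of the correction.* Suppose $1\le j=|J|<k$. Since $\|\alpha\|^2\ge\|\alpha\|_1^2/j$ and $\|\alpha\|_1\le j\mu$,

$$\frac{(1-\|\alpha\|_1)^2}{1-\|\alpha\|^2}\ge g_j(\|\alpha\|_1/j)\ge g_j(\mu).$$

For $j=0$ the ratio is $1=g_0(\mu)$. In both cases its denominator is bounded away from zero. Hence, with $V$ as in Lemma 5,

$$e^{-t^2/(2V)}\le p^{\gamma'g_j(\mu)-o(1)}.$$

Also $P(|J|\ge j)\le(2L^8p)^j=p^{j-o(1)}$ for $j\le k$. The exceptional probabilities in Lemma 5 are negligible, because $m+M$ is polynomial in $m$. On regular supports, the sum of the numbers $q$ in Lemma 4 therefore has expectation at most

$$m^{o(1)}\Big(mp^{\gamma'}+M\sum_{j=0}^kp^{\,j+\gamma'g_j(\mu)}\Big).\tag{5}$$

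Since $m=l/p$ and $M\le lp^{-\kappa}$, this is at most $lm^{-c}$. By (2), Jensen's inequality and Markov's inequality, $\|\sigma_S-Y\|_1=o_P(l/L^2)$.

*The error outside the support.* For any solution of $(P_1')$, put $R=\|\tilde s_{S^c}\|_1+\|z\|_1$. By (4) and $|s_i|\le1$,

$$\|s\|_1\ge\|\tilde s\|_1+\|z\|_1\ge y^\top x+\eta'R\ge\|s\|_1-\|\sigma_S-Y\|_1+\eta'R.$$

With high probability, all solutions therefore have $R\le R_0:=l/L^2$.

*The error on the support.* Let $d$ equal $\tilde s-s$ on $S$ and zero elsewhere. Then $Ad=-A_{S^c}\tilde s_{S^c}-Bz$ lies in $R_0$ times the convex hull of the signed columns of $[A,B]$.

We use Maurey's sampling argument [10]: a convex combination of unit vectors is within $r^{-1/2}$ of an average of $r$ of them, with repetition allowed. Taking $r=\lceil R_0\rceil$ gives a set $\mathcal N$, independent of $s$, of size

$$|\mathcal N|\le(2m+2M)^r=e^{O(l/L)},$$

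such that $Ad$ is within $\sqrt l/L$ of some $f\in\mathcal N$.

For each $f\in\mathcal N$, fix a vector $d_f$ with at most $2l$ nonzero entries and $\|Ad_f-f\|\le\sqrt l/L$, if one exists. Let $S_f$ be its support. These choices do not depend on $s$, so

$$P\big(|S\cap S_f|\ge l/\sqrt L\big)\le(2ep\sqrt L)^{l/\sqrt L}\le e^{-l/\sqrt L}.$$

With high probability, all these intersections have size $o(l)$.

For the point $f$ near $Ad$, the vector $d_f$ exists, because $d$ is a candidate. By (A4), $\|d-d_f\|\le C\sqrt l/L$. With $I=S\cap S_f$, this gives $\|d_{S\setminus I}\|_1=O(l/L)$. Finally, $\|s+d\|_1\le\|s\|_1$ implies

$$\|d_I\|_1\le2\|s_I\|_1+\|d_{S\setminus I}\|_1=o(l).$$

All estimates are uniform in $B$, which proves part 1.

*Proof of part 2.* Choose a minimizing index $j$ in (3). There is $u\in(0,\mu)$ with $ju<1$ and $j+\gamma g_j(u)<\kappa$: take $u$ just below $\mu$ if $j<k$, and just below $1/k$ if $j=k$.

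Choose $\rho>0$ with $g_j(u)<\rho^2<(\kappa-j)/\gamma$. Then $ju+\rho\sqrt{1-ju^2}>1$, so we can fix $\epsilon\in(0,1/2)$ with

$$(1-\epsilon)^2\big(ju+\rho\sqrt{1-ju^2}\big)>1.\tag{6}$$

*The spurious columns.* Let the columns of $B$ be the normalizations of independent vectors

$$\hat b_t=u\sum_{i\in T_t}\xi_{ti}a_i+\sqrt{1-ju^2}\,v_t,\qquad t=1,\dots,M.\tag{7}$$

Here $T_t$ is a uniform $j$-subset, the $\xi_{ti}$ are uniform signs, and $v_t\sim N(0,I/n)$, all independent.

With high probability, all $v_t$ have norm $1+o(1)$ and inner products $o(1)$ with each other and with every $a_i$. Then $\|\hat b_t\|=1+o(1)$. All inner products between distinct columns of $[A,B]$ have modulus at most $\max(u,ju^2)+o(1)<\mu$.

*A covering property.* Fix $\omega>0$ such that $\nu$ gives mass greater than $1-\epsilon$ to moduli at least $\omega$. Let $S_\omega=\{i:|s_i|\ge\omega\}$ and $l'=|S_\omega|$. Let $\bar\sigma$ equal $\mathrm{sign}(s)$ on $S_\omega$ and zero elsewhere. By the law of large numbers and (A3), with high probability,

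$$(1-\epsilon)l\le l'\le2l,\qquad\|A\bar\sigma\|\le(1+o(1))\sqrt{l'}.$$

Fix such an $s$. For a set $H\subset S_\omega$ with $|H|\ge l/4$ and a unit vector $e$, call $t$ a *hit* if $T_t\subset H$, the signs $\xi_{ti}$ agree with $\bar\sigma$, and $v_t^\top e\ge\rho/\sqrt l$.

Each $t$ is a hit with probability at least $p^{\,j+\gamma\rho^2+o(1)}$. The probability of no hit is thus at most $\exp(-lm^c)$. There are at most $2^{2l}$ sets $H$, and the sphere has a $1/m$-net of size $e^{O(lL^2)}$. By a union bound, with high probability every pair $(H,e)$ has a hit, with the threshold lowered to $\rho/\sqrt l-2/m$.

*Failure of recovery.* Suppose that $\|[A,B]^\top y\|_\infty\le1$ and $y^\top A\bar\sigma\ge(1-\epsilon^2)l'$. Then

$$H=\{i\in S_\omega:\bar\sigma_ia_i^\top y\ge1-\epsilon\}$$

has at least $(1-\epsilon)l'\ge l/4$ elements. Also $\|y\|\ge(1-o(1))(1-\epsilon)^2\sqrt l$. A hit for $(H,y/\|y\|)$ satisfies

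$$\hat b_t^\top y\ge(1-\epsilon)^2\big(ju+\rho\sqrt{1-ju^2}\big)-o(1)>\|\hat b_t\|$$

by (6), which is a contradiction.

By duality, $A\bar\sigma$ therefore has a representation in $[A,B]$ of $l^1$ norm at most $(1-\epsilon^2)l'$. Since $x=A(s-\omega\bar\sigma)+\omega A\bar\sigma$, the optimal value of $(P_1')$ is at most $\|s\|_1-\omega\epsilon^2l'$. Every solution then has $\|\tilde s-s\|_1\ge\omega\epsilon^2l'$. By Fubini's theorem, some fixed $B$ has the required properties. ∎

The same estimates give information about exact recovery.

**Corollary 1** *In the setting of Theorem 2, let $M=\lfloor(m/l)^\kappa\rfloor$.*

*1. If $\kappa<\kappa_*$ and $\gamma(1-\beta)>1$, then for every $\mu$-separated $B$, the vector $(s,0)$ is the unique solution of $(P_1')$ with high probability.*

*2. If $\kappa>k$ and $1/\mu$ is not an integer, then for some $\mu$-separated $B$, with high probability $(s,0)$ is not a solution.*

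*Proof.* 1. Take $Y=\sigma_S$ without correction. By Hoeffding's inequality and the bound on $\|w\|^2$ in Lemma 5, the probability that $S$ is regular and (4) fails is at most (5). This tends to zero when $\eta$ is small. Inequality (4) and the injectivity of $A_S$ give optimality and uniqueness.

2. Use (7) with $j=k$ and $1/k<u<\min(\mu,k^{-1/2})$. Take the columns in pairs that differ only in the sign of $v_t$. Each pair represents $\sum_{i\in T_t}\xi_{ti}a_i$ at cost $(1+o(1))/u<k$. Since $Mp^k\to\infty$, with high probability some pair has $T_t\subset S$ and matching signs, so $(s,0)$ can be improved. Fubini's theorem again fixes $B$. ∎

**Remark 2:** For large $\gamma$ we have $\kappa_*=k$. If $1/\mu$ is also not an integer, the thresholds for exact and approximate recovery are $(m/l)^{k+o(1)}$ and $l(m/l)^{k+o(1)}$, respectively. The factor $l$ gained in Section 3 thus cannot be obtained from any exact certificate.

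## 5 Comparison of worst-case and random spurious columns

The term $j$ in (3) describes spurious columns that lean towards $j$ true columns, as in (7). The term $j=0$ describes independent random columns. Its value $\gamma$ reproduces the known threshold $n\approx2l\log((m+M)/l)$ [6][7].

For $1\le j<k$,

$$\frac{1-g_j(\mu)}{j}=\frac{\mu(2-(j+1)\mu)}{1-j\mu^2}.$$

This is decreasing in $j$ and equals $2\mu/(1+\mu)$ at $j=1$. For $j=k$ the ratio is $1/k\le2\mu/(1+\mu)$, with equality when $\mu=1$. Hence $\kappa_*=\gamma$ exactly when $\gamma\le(1+\mu)/(2\mu)$. Up to this value, knowledge of $A$ does not improve the adversary's exponent. For larger $\gamma$ it does, and $\kappa_*$ eventually stops growing at $\lceil1/\mu\rceil$.

As an example, let $l=\sqrt m$. For $\mu=1/2$, formula (3) becomes $\kappa_*=\min\{\gamma,\ 1+\gamma/3,\ 2\}$. The table gives the tolerable number of spurious columns, up to factors $m^{o(1)}$.

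| $\gamma$ | Worst case, $\mu=1$ | Worst case, $\mu=1/2$ | Random columns |
|---|---|---|---|
| $3/2$ | $m$ | $m^{5/4}$ | $m^{5/4}$ |
| $2$ | $m$ | $m^{4/3}$ | $m^{3/2}$ |
| $3$ | $m$ | $m^{3/2}$ | $m^{2}$ |
| $9$ | $m$ | $m^{3/2}$ | $m^{5}$ |

For every $\mu<1$ and $\gamma>1$ we have $\kappa_*>1$. Any fixed angle between spurious and true columns therefore allows the spurious ones to outnumber the true ones by a power of $m$. A sufficient condition for this separation is that the whole estimated matrix has coherence at most $\mu$, which can be checked without knowing which columns are true.

## 6 Concluding remarks

We have determined how far the overestimation proposed in [1] can be taken in two regimes. At a fixed density below the recovery threshold, every mixing matrix tolerates $o(m)$ arbitrary spurious columns, and this order is optimal. For a random mixing matrix and polynomially sparse sources, the tolerable number has the exponent (3).

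The results are asymptotic and assume that the true columns are present exactly. They also assume that $B$ is independent of the source vector being recovered, as happens when clustering uses separate samples. Three problems remain open: inexact true columns, the lower-order factors in Theorem 2, and the threshold for exact recovery in the cases not settled by Corollary 1.
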